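# Binning as Moment Matching: An Exponential Speed-Up for Neural Network Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network often predicts a real-valued target better if the labels are cut into bins and the network is trained as a classifier. We prove that this reformulation can shorten training exponentially, for wide ReLU networks of any depth trained by gradient flow. For every bounded input distribution and almost every two-layer ReLU teacher, the test square error of the classifier decays as a power of the training time $T$. The same holds for almost every leaky ReLU teacher of any depth, and for every convex piece-wise linear target. In contrast, once the input is padded with logarithmically many irrelevant coordinates, the same network trained on the square loss has error at least of order $(\log T)^{-3}$ on every continuous piece-wise linear target with a kink.

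The proof does not require the classifier to separate the bins. A small cross entropy gradient forces the predicted labels to share their low-order moments with the true ones, and two such moments determine the graph of the target. We also give targets for which an exponential gap remains when the regression model is free to learn features.

## 1 INTRODUCTION

The square loss is the default way to fit a real-valued target. A common alternative is to divide the range of the labels into bins, train a classifier with the cross entropy loss, and predict the mean of its output distribution. This recipe is used in image colorization (Zhang et al., 2016), generative modelling (van den Oord et al., 2016) and reinforcement learning (Farebrother et al., 2024). It often lowers the very square error that it no longer minimizes, although it discards the order of the bins.

Stewart et al. (2023) named this the *binning phenomenon*. For two-layer networks on one-dimensional data, they described the supports of optimal measures for simplified versions of the two implicit biases. They also exhibited a target made of triangles on which regression under-fits. The link to optimization remained empirical, and they left both a theory of this link and the case of deeper models open.

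Later work has examined feature entropy (Zhang et al., 2023), imbalanced labels (Pintea et al., 2023) and ease of optimization (Imani et al., 2024). Boursier and Flammarion (2025) proved that regression can converge to a spurious stationary point at any width. Joshi et al. (2024) showed that the loss function governs the query complexity of learning sparse functions. None of these results gives an advantage of binning in test error over a general class of teacher networks.

Our work also relates to the problem of learning a ReLU teacher to accuracy $\varepsilon$. For arbitrary distributions on the sphere, the kernel method of Goel et al. (2017) takes time exponential in $1/\varepsilon$, and random features cannot efficiently fit even one neuron (Yehudai and Shamir, 2019). For Gaussian inputs there are specialised algorithms, which are polynomial in $1/\varepsilon$ for two-layer teachers (Diakonikolas and Kane, 2024) and exponential for deeper ones (Chen et al., 2020). Transformations of the label play a central role in the Gaussian theory (Chen et al., 2020; Damian et al., 2025). We know of no earlier guarantee for gradient training of a standard network that is polynomial in $1/\varepsilon$ and covers generic teachers with several neurons under every bounded distribution.

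The algebraic part of our argument has several precedents. Vidal et al. (2003) identify switched linear systems from the product of the equations of their pieces. Marx et al. (2021) approximate a function from the moments of its graph, and Henrion et al. (2023) represent piece-wise polynomial functions as the argmin of a polynomial. The idea that a few moments can determine a function goes back to Chow (1961). We show that an ordinary classifier carries out such a reconstruction during training.

### 1.1 Contributions

We compare the two formulations with the same hidden layers, initialization, data and optimizer.

- We prove that the test square error of the classifier is $O(T^{-c})$ for a large class of piece-wise polynomial targets (Theorem 4.1). Whatever the input distribution, this class contains almost every two-layer ReLU network and almost every deep leaky ReLU network. The exponent does not depend on the input dimension or on the depth of the student.
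- We prove that the regression model has error $\Omega((\log T)^{-3})$ on every continuous piece-wise linear target with a kink, when the input has irrelevant coordinates (Theorem 4.2).
- We combine our analysis with known lower bound techniques to obtain exponential gaps against two-layer regression networks of any width (Proposition 2), and against noisy gradient descent on any architecture (Proposition 3).

### 1.2 Limitations

Theorems 4.1 and 4.2 concern networks whose width is large compared with the training time, so that the features barely move (Jacot et al., 2018; Chizat et al., 2019). A regression model that learns features may do better than Theorem 4.2 allows, and Section 5 excludes this only for particular targets. We do not describe the local minima observed by Stewart et al. (2023).

Our exponent $c$ can be exponentially small in the size of the teacher, so the comparison is asymptotic. The labels are noiseless. Finally, our statement on generic teachers leaves out deep ReLU networks in which an entire layer after the first is inactive with positive probability.

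### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $(\cdot)_+$ for the ReLU, $s$ for the softmax and $e_b$ for a canonical basis vector. Unmarked norms are Euclidean or Frobenius norms. Inputs carry a constant coordinate and lie in
$$\mathcal X=\{x\in\mathbb R^d: x_d=1,\ \|x\|^2\le2\}.$$
A polynomial of degree at most $D$ on $\mathcal X$ can thus be written $P(x)=\langle A,x^{\otimes D}\rangle$. Its *coefficient norm* $|P|_D$ is the least possible $\|A\|$. This norm satisfies $|P|_{D+1}\le|P|_D$, $|PQ|_{D+D'}\le|P|_D|Q|_{D'}$ and $|P(x)|\le2^{D/2}|P|_D$. The positive constants $c,C$ may change from line to line.

## 2 THE TWO TRAINING PROBLEMS

Let $\mu$ be a probability measure on $\mathcal X$, and let $g$ be a target normalized to take values in $[0,1]$. We observe $x_1,\dots,x_n$ drawn independently from $\mu$, with labels $y_i=g(x_i)$. Both models are judged by the test square error
$$\mathcal R(f)=\mathbb E_{x\sim\mu}\,(f(x)-g(x))^2 .$$

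The student has $L\ge1$ hidden layers of width $m$:
$$h^0(x)=x,\qquad h^l(x)=\sqrt{2/m}\,\big(W_lh^{l-1}(x)\big)_+,\qquad F_\theta(x)=Bh^L(x).$$
Its parameters are $\theta=(W_1,\dots,W_L,B)$. Initially the $W_l$ have independent standard Gaussian entries and $B=0$. We write $h_t$ and $F_t$ for the last hidden layer and the output at time $t$.

**Regression:** The output is scalar and the loss is $\frac12(F_\theta(x_i)-y_i)^2$. The prediction is $f^{reg}_t=F_t$.

**Classification:** There are $k$ outputs, one for each midpoint $\lambda_b=(b-1)/(k-1)$. The loss is $-\log s(F_\theta(x_i))_{\tilde y_i}$, where $\tilde y_i$ indexes the midpoint nearest to $y_i$. The prediction is $f^{class}_t=s(F_t)^T\lambda$.

In both cases all layers follow the Clarke gradient flow $\dot\theta\in-\partial\mathcal L(\theta)$, where $\mathcal L$ is the average loss over the train set. Our results hold for any measurable choice of solution. Every solution satisfies $\frac{d}{dt}\mathcal L=-\|\dot\theta\|^2$ almost everywhere (Davis et al., 2020, Section 5). By Cauchy–Schwarz,
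$$\|\theta(t)-\theta(0)\|^2\le t\,\mathcal L(\theta(0)).\tag{1}$$

## 3 GATED TARGETS

We consider targets that select one of several polynomial *pieces* $P_1,\dots,P_N$ by comparing polynomial *scores* $S_1,\dots,S_N$. Given a measurable index $\iota(x)\in[N]$, define
$$\operatorname{gap}(x)=\min\Big\{1,\ \min_{j\ne\iota(x)}\big(S_{\iota(x)}(x)-S_j(x)\big),\ \min_{j\ne j'}|P_j(x)-P_{j'}(x)|\Big\}.$$
We call $g$ **gated** under $\mu$, with $N$ pieces and exponent $\alpha\in(0,1]$, if these objects can be chosen so that
$$g(x)=P_{\iota(x)}(x)\ \text{ and }\ \operatorname{gap}(x)>0\quad\mu\text{-a.s.},\qquad \mathbb E_\mu\operatorname{gap}^{-\alpha}<\infty .$$

**One-dimensional targets.** Every piece-wise polynomial function of a projection $w^Tx$ with bounded density is gated. Take the distinct pieces as the $P_j$. Let $S_j$ be a polynomial in $w^Tx$ which, away from the break points, is positive where $P_j$ is used and negative elsewhere. The gap is then bounded below by the smallest of finitely many nonzero univariate polynomials in absolute value, so it has a finite negative moment. This covers the triangles of Stewart et al. (2023).

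**Teacher networks.** Consider a fully connected teacher with biases, $M$ hidden layers and activation $\max(a,\vartheta a)$, where $\vartheta\in[0,1)$. Call it *non-degenerate* if, for $\mu$-almost every input, each hidden layer after the first contains a unit with nonzero slope. Two-layer ReLU networks ($M=1$) and leaky ReLU networks ($\vartheta>0$) are always non-degenerate.

**Proposition 1.** *Fix any $\mu$ and any teacher architecture. Outside a Lebesgue null set of parameters, every non-degenerate teacher is gated under $\mu$. One can take $\alpha=1/(2M+2)$ and $N$ at most the number of activation patterns.*

*Proof.* The details are in Appendix A. The pieces are the affine maps of the activation patterns. The score of a pattern is a weighted sum of the activations that it would produce. ∎

An invertible affine rescaling of the labels preserves being gated, so the normalization of $g$ is harmless.

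## 4 LEARNING CURVES

We can now state our main result.

**Theorem 4.1.** *Let $T\ge2$, $k=\lceil T^{1/3}\rceil$, $n\ge T^2$ and $m\ge\max(T^5,d)$.*

1. *If $g$ is gated under $\mu$ with $N$ pieces and exponent $\alpha$, then*
$$\mathbb E\,\mathcal R(f^{class}_T)\le C\,T^{-\alpha/(16N^3)}.$$
2. *If $g$ is the maximum of $N$ polynomials, then for every $\mu$,*
$$\mathbb E\,\mathcal R(f^{class}_T)\le C\,T^{-1/(8N)}.$$

*The expectation is over the data and the initialization. The constant $C$ depends on $L$, $N$ and the degrees of the polynomials, polynomially on their coefficient norms, and in the first case on $\alpha$ and $\mathbb E_\mu\operatorname{gap}^{-\alpha}$. It does not otherwise depend on $d$ or $\mu$.*

For the comparison, we pad a low-dimensional problem with irrelevant coordinates. Let $z$ be uniform on the ball of radius $1/2$ in $\mathbb R^r$, let $u$ be independent and uniform on the sphere $\mathbb S^{p-1}$, and set
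$$x=\big(z,\ \sqrt{1-\|z\|^2}\,u,\ 1\big),\qquad g(x)=G(z).\tag{2}$$

**Theorem 4.2.** *Let $G$ be continuous and piece-wise affine, but not affine, on the ball. Let $p\ge32\log T$ and $m\ge\max(T^5,d)$, and let $n$ be arbitrary. With probability at least $1-CT^{-1/2}$,*
$$\inf_{t\le T}\mathcal R(f^{reg}_t)\ \ge\ \frac{c}{(\log T)^3},$$
*where $c,C$ depend only on $G$ and $L$.*

*Proof.* See Appendix C. Up to time $T$, the model is almost orthogonal to the part of $G$ of degree above $32\log T$. A kink gives this part a squared norm of order at least $(\log T)^{-3}$. ∎

**Remark:** By Proposition 1, applied to the law of $(z,1)$, both theorems hold under (2) for almost every two-layer teacher $G$ that has a kink in the ball. The constants do not depend on $p$. For large enough width and padding, reaching error $\varepsilon$ therefore takes time
$$\varepsilon^{-O(1)}\quad\text{by classification},\qquad\qquad \exp\big(\Omega(\varepsilon^{-1/3})\big)\quad\text{by regression}.$$

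### 4.1 An Outline for the Proof of Theorem 4.1

Wide classifiers are usually analysed by showing that the classes are separable with a margin (Ji and Telgarsky, 2020). Our bins have corners, and no polynomial is positive exactly on a quadrant (see Minsky and Papert, 1969). We therefore work with the gradient of the loss, and never show that the loss itself is small.

1. We compare the network with one whose features are frozen, and bound its test error by its train error (Lemmas 4.3 and 4.4).
2. We show that a label sampled from the classifier has nearly the same joint moments with the input as the true label (Lemma 4.5).
3. We show that two of these moments force the sampled label to be close to $g$ (Lemma 4.6). The first confines it to the pieces, and the second selects the correct piece.

The parameters are those of Theorem 4.1 for the rest of this section.

### 4.2 Reduction to the Initial Features

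Let $\kappa(a)=\big(\sqrt{1-a^2}+(\pi-\arccos a)a\big)/\pi$, and write its $L$-fold composition as $\sum_{j\ge0}\beta_ja^j$. The limiting kernel of the features (Cho and Saul, 2009; Daniely et al., 2016) is
$$K(x,x')=\sum_{j\ge0}\beta_j\langle\phi_j(x),\phi_j(x')\rangle,\qquad\phi_j(x)=\|x\|^{1-j}x^{\otimes j}.\tag{3}$$
We have $\kappa(0)=1/\pi$, $\kappa'(0)=1/2$, $\kappa''(a)=1/(\pi\sqrt{1-a^2})$ and $\kappa(1)=1$. It follows that the $\beta_j$ are nonnegative and sum to one, and that $\beta_j>0$ for even $j$.

**Lemma 4.3.** *For $m\ge d$, the following hold with $C$ depending only on $L$.*

1. *There is an event $\mathcal E$ for the initial weights, of probability at least $1-Le^{-m/2}$, on which $\|\theta(t)-\theta(0)\|\le R\le\sqrt m$ implies $\|h_t(x)\|\le C$ and $\|h_t(x)-h_0(x)\|\le CR/\sqrt m$ for all $x\in\mathcal X$.*
2. *For all $x,x'\in\mathcal X$, $\ \mathbb E\,|h_0(x)^Th_0(x')-K(x,x')|\le C/\sqrt m$.*

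Let $\bar{\mathcal L}(B)$ be the train cross entropy of $x\mapsto Bh_0(x)$. Let $\bar B(t)$ be its gradient flow from zero, and set $\bar F=\bar B(T)h_0$. As $\bar{\mathcal L}$ is smooth and convex, the norm of its gradient does not increase along the flow. Since $\bar{\mathcal L}(0)=\log k$, we obtain
$$\|\nabla\bar{\mathcal L}(\bar B(T))\|^2\le\frac{\log k}{T},\qquad\|\bar B(T)\|^2\le T\log k.\tag{4}$$

Draw $X$ uniformly from the train inputs, and let $\Lambda$ equal $\lambda_b$ with probability $s(\bar F(X))_b$. After averaging over the train set, $X$ has law $\mu$.

**Lemma 4.4.** *For any target, $\ \mathbb E\,\mathcal R(f^{class}_T)\le\mathbb E|\Lambda-g(X)|+CT^{-1/4}$, where $C$ depends only on $L$.*

Both lemmas follow from standard arguments, which we give in Appendix B.

### 4.3 Cross Entropy Matches Moments

Let $\rho_i=e_{\tilde y_i}-s(\bar F(x_i))\in\mathbb R^k$ be the residual of the $i$-th example.

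**Lemma 4.5.** *Let $D$ be even and $\omega(x)=\|x\|^{1-D}$. If $Q_1,\dots,Q_k$ are polynomials with $|Q_b|_D\le A$, then*
$$\mathbb E\,\Big|\frac1n\sum_{i=1}^n\omega(x_i)\sum_{b=1}^k\rho_{ib}\,Q_b(x_i)\Big|\le CA\,T^{-1/4},$$
*where $C$ depends only on $L$ and $D$.*

*Proof.* Let $\zeta$ be the average of $|h_0(x_i)^Th_0(x_{i'})-K(x_i,x_{i'})|$ over all pairs $(i,i')$. We have $\|\rho_i\|^2\le2$, and each term of (3) is a positive semi-definite kernel. Hence
$$\|\nabla\bar{\mathcal L}(\bar B(T))\|^2=\frac1{n^2}\sum_{i,i'}\rho_i^T\rho_{i'}\;h_0(x_i)^Th_0(x_{i'})\ \ge\ \beta_D\Big\|\frac1n\sum_i\rho_i\otimes\phi_D(x_i)\Big\|^2-2\zeta .$$
The sum in the statement is the inner product of $\frac1n\sum_i\rho_i\otimes\phi_D(x_i)$ with a tensor of norm at most $A\sqrt k$. By (4) and Lemma 4.3, its expected absolute value is at most
$$A\sqrt{k/\beta_D}\,\Big(\frac{\log k}{T}+\frac{C}{\sqrt m}\Big)^{1/2}\le CA\,T^{-1/3}\sqrt{\log T}\le CA\,T^{-1/4}.\qquad∎$$

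This lemma is where the two formulations differ. A small gradient of the square loss says that $\mathbb E[(f-g)Q]\approx0$ for polynomials $Q$ of low degree, and the polynomial projection of $g$ already satisfies this. In the classifier every bin has its own output weights, so the test function may depend arbitrarily on the label.

### 4.4 Two Moments Determine the Graph

For a gated target, let $\Delta=\prod_{j<j'}(P_j-P_{j'})^2$ and define, for $v\in\mathbb R$,
$$V(x,v)=\prod_{j=1}^N\big(v-P_j(x)\big)^2,\qquad H(x,v)=\Delta(x)\sum_{j=1}^NS_j(x)\prod_{j'\ne j}\frac{v-P_{j'}(x)}{P_j(x)-P_{j'}(x)} .$$
The denominators divide $\Delta$, so $H$ is a polynomial. By construction,
$$H(x,P_j(x))=\Delta(x)S_j(x).\tag{5}$$
When $g=\max_jP_j$, we keep $V$ and take $H(x,v)=v$ instead.

**Lemma 4.6.** *Let $(X,\Lambda)$ be any random pair with $X\sim\mu$ and $\Lambda\in[0,1]$. Let $\omega:\mathcal X\to[\omega_0,1]$ with $\omega_0>0$. Suppose that*
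$$\Big|\mathbb E\Big[\omega(X)\big(Q(X,\Lambda)-Q(X,g(X))\big)\Big]\Big|\le\delta\qquad\text{for }Q\in\{V,H\}.\tag{6}$$
*Then $\mathbb E|\Lambda-g(X)|$ is at most $C\delta^{\alpha/(4N^3)}$ for a gated target, and at most $C\delta^{1/(2N)}$ for a maximum. Here $C$ depends on $\omega_0$, and on the target as in Theorem 4.1.*

*Proof.* We may assume $\delta\le1$. Put $\eta=\delta^{1/(2N)}$. Let $J$ be an index minimizing $|\Lambda-P_j(X)|$, and let $\xi$ be the minimum. Since $V(X,g(X))=0$ and $V(X,\Lambda)\ge\xi^{2N}$, condition (6) and Jensen's inequality give
$$\mathbb E\,\xi\le C\eta .$$

For a maximum, $P_J\le g$ implies $(\Lambda-g(X))_+\le\xi$. Using (6) with $H(x,v)=v$,
$$\mathbb E\big[\omega\,|\Lambda-g|\big]=2\,\mathbb E\big[\omega\,(\Lambda-g)_+\big]-\mathbb E\big[\omega\,(\Lambda-g)\big]\le C\eta+\delta ,$$
which proves the claim.

For a gated target, $H$ is Lipschitz in $v$ on bounded intervals, uniformly over $\mathcal X$. Thus $|H(X,\Lambda)-H(X,P_J(X))|\le C\xi$. Combining this with (5) and (6) yields
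$$\mathbb E\Big[\omega(X)\,\Delta(X)\big(S_{\iota(X)}(X)-S_J(X)\big)\Big]\le\delta+C\,\mathbb E\,\xi\le C\eta .$$
The integrand vanishes when $J=\iota(X)$. Otherwise it is at least $\omega_0\operatorname{gap}(X)^{N(N-1)+1}\ge\omega_0\operatorname{gap}(X)^{N^2}$. For every $\gamma>0$, two applications of Markov's inequality give
$$\mathbb P\big(J\ne\iota(X)\big)\le C\eta\,\gamma^{-N^2}+\gamma^\alpha\,\mathbb E_\mu\operatorname{gap}^{-\alpha}.$$
With $\gamma=\eta^{1/(2N^2)}$, the right-hand side is at most $C\eta^{\alpha/(2N^2)}$. We conclude from $|\Lambda-g(X)|\le\xi+\mathbb 1(J\ne\iota(X))$. ∎

**Proof of Theorem 4.1:** Let $D\ge2$ be an even bound on the degrees of $V$ and $H$ in $x$. For $Q\in\{V,H\}$, apply Lemma 4.5 to $Q_b=Q(\cdot,\lambda_b)$, whose coefficient norms are bounded uniformly in $b$ and $k$. The inner sum in that lemma is
$$Q(x_i,\lambda_{\tilde y_i})-\sum_bs(\bar F(x_i))_b\,Q(x_i,\lambda_b).$$
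Replacing $\lambda_{\tilde y_i}$ by $y_i$ changes it by at most $C/k$. So the pair $(X,\Lambda)$ of Section 4.2 satisfies (6) with $\delta=CT^{-1/4}$ and $\omega_0=2^{-D/2}$. Lemmas 4.6 and 4.4 give both bounds. ∎

## 5 LOWER BOUNDS WITH FEATURE LEARNING

One may hope that a regression model can catch up by moving its features. We give two targets for which it cannot. In both examples, the classifier is that of Theorem 4.1.

### 5.1 Two-Layer Networks of Any Width

Let $u,u'$ be independent and uniform on $\mathbb S^{p-1}$, let $x=(u/\sqrt2,u'/\sqrt2,1)$, and let $g(x)=(u^Tu')_+$. This target is the maximum of two polynomials whose coefficient norms are at most $2\sqrt p$. By Theorem 4.1, a two-layer classifier reaches error $\varepsilon$ with time, width and sample size polynomial in $p/\varepsilon$.

**Proposition 2.** *For large $p$, every network $f(x)=\sum_jb_j(a_j^Tx)_+$ with $\sum_j|b_j|\|a_j\|\le2^{p/4}$ has $\mathcal R(f)\ge cp^{-4}$. Consequently, gradient flow on the square loss needs time $2^{\Omega(p)}$ to go below this error, for any width, any sample size and any initialization $(a,b)$ of norm polynomial in $p$.*

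*Proof.* The argument is that of Daniely (2017), and is given in Appendix D. ∎

Here binning does the work of an additional layer. Safran and Lee (2022) obtain a related separation by adding a second non-linearity.

### 5.2 Arbitrary Architectures

Let $u$ be uniform on $\{-1,1\}^p$ and $x=(u/\sqrt p,1)$. For $w\in\{-1,1\}^p$, let $j_w(x)$ count the coordinates where $u$ and $w$ agree, and set
$$g_w(x)=\tfrac12+\tfrac12\cos\big(\sqrt2\,\pi\,j_w(x)\big).$$
As $j_w$ is affine and takes $p+1$ values, $g_w$ agrees on the cube with a two-layer ReLU network of width $p+1$.

By *noisy gradient descent* we mean projected gradient descent on $\frac12\mathcal R(f_\theta)$, with independent $\mathcal N(0,\tau^2)$ noise added to each coordinate of each gradient. The model, the step sizes and the initialization are arbitrary, but independent of $w$. We require $\mathbb E_x\|\nabla_\theta f_\theta(x)\|^2\le\Gamma^2$ on the parameter set. The model may in particular end with a softmax followed by a mean.

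**Proposition 3.**

1. *For every $w$, $\ \mathbb E\,\mathcal R(f^{class}_T)\le Cp^2T^{-1/4}$, where $C$ depends only on $L$.*
2. *For uniformly random $w$, the output of $I$ steps of noisy gradient descent on the square loss has error at most $1/20$ with probability at most $(7+\Gamma\sqrt I/\tau)\,0.8^{\,p}$.*

*Proof.* See Appendix E, where we also check that the classifier tolerates the same kind of gradient noise. The lower bound follows the method of Shalev-Shwartz et al. (2017) and Abbe and Sandon (2020). ∎

## 6 CONCLUSION

We have shown that binning can replace a logarithmic learning curve by a power law, for generic teachers and for students of any depth. In the regime of Section 4, the two models have asymptotically the same features. The difference in features studied by Stewart et al. (2023) is therefore not the only possible source of the binning phenomenon. A second source is that the gradient of the cross entropy tests non-linear functions of the predicted label.

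**Practice:** The polynomial $V$ has one well for each piece of the target. Our proof can use it because the logits of different bins are not tied together. This suggests that constraints which impose adjacency between the bins, such as unimodal outputs, may give up part of the benefit on targets with kinks or jumps.

**Theory:** It remains to find the best exponent in Theorem 4.1 and the rate for teachers that are not gated. It would also be valuable to understand how the advantage degrades under label noise, and whether the same mechanism operates from a small initialization.

# Appendix

## A PROOF OF PROPOSITION 1

Write $\varphi(a)=\max(a,\vartheta a)$. For a hidden unit $u$ of the teacher, let $a_u(x)$ be its pre-activation and $v_u=\varphi(a_u)$.

A pattern $\sigma$ assigns a slope $\sigma_u\in\{\vartheta,1\}$ to each unit. Replacing every activation by multiplication by its slope gives affine functions $a^\sigma_u$ and $v^\sigma_u=\sigma_ua^\sigma_u$, and an affine output $P_\sigma$. We keep only the patterns in which each layer after the first has a nonzero slope. The true pattern $\iota(x)$ has slope one exactly where $a_u(x)>0$. For a non-degenerate teacher it is almost surely among those kept, and $g(x)=P_{\iota(x)}(x)$.

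**Scores.** Let $A\ge1$ bound the $\ell_1$ operator norms of the weight matrices, and define
$$S_\sigma=\sum_{l=1}^M(4A)^{-l}\sum_{u\in\text{layer }l}v^\sigma_u .$$
Fix $x$ and $\sigma$. Let $E_l=\sum_{u\in\text{layer }l}|v_u-v^\sigma_u|$, with $E_0=0$. We decompose
$$v_u-v_u^\sigma=\big[\varphi(a^\sigma_u)-\sigma_ua^\sigma_u\big]+\big[\varphi(a_u)-\varphi(a^\sigma_u)\big].$$
The first bracket is nonnegative. The absolute values of the second sum to at most $AE_{l-1}$ over layer $l$. Hence $\sum_{u\in\text{layer }l}(v_u-v^\sigma_u)\ge E_l-2AE_{l-1}$, and summing over the layers gives
$$S_{\iota(x)}(x)-S_\sigma(x)\ge\frac12\sum_{l=1}^M(4A)^{-l}E_l .$$
If $\sigma\ne\iota(x)$, pick a unit $u$ at which the two patterns differ, in the first layer containing such a unit. Then $a^\sigma_u(x)=a_u(x)$, so $|v_u-v^\sigma_u|=(1-\vartheta)|a^\sigma_u(x)|$. It follows that
$$\operatorname{gap}(x)\ge c\,\min\Big\{1,\min_q|q(x)|\Big\},$$
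where $c>0$ depends on the teacher, and $q$ ranges over the finitely many functions $a^\sigma_u$ and $P_\sigma-P_{\sigma'}$ with $\sigma\neq\sigma'$.

**Negative moments.** For fixed $x$, each such $q$ is a polynomial of degree at most $M+1$ in the teacher's parameters $\Theta$. We claim that it has a nonzero coefficient which does not depend on $x$.

For $a^\sigma_u$, the bias of $u$ has coefficient one. For $P_\sigma-P_{\sigma'}$, pick a unit $u$ at which the patterns differ, in the last layer containing such a unit. Join $u$ to the output by a path through units of nonzero slope. The monomial formed by the bias of $u$ and the weights of this path has coefficient $\pm(1-\vartheta)$ times the product of those slopes. This proves the claim.

Fix a cube of parameters. By equivalence of norms, the $L^2$ norm of $q$ on the cube is bounded below uniformly in $x$. The inequality of Carbery and Wright (2001) states that a polynomial of degree at most $D$ and unit $L^2$ norm on a fixed convex body satisfies $\operatorname{vol}\{|q|\le\gamma\}\le C\gamma^{1/D}$. For $\alpha=1/(2M+2)$, the integral $\int|q|^{-\alpha}d\Theta$ over the cube is therefore bounded uniformly in $x$. By Fubini's theorem, $\mathbb E_\mu|q|^{-\alpha}<\infty$ for almost every $\Theta$ in the cube. Countably many cubes cover the parameter space. ∎

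## B WIDE NETWORKS

### B.1 PROOF OF LEMMA 4.3

Let $\mathcal E$ be the event that every $W_l(0)$ has operator norm at most $3\sqrt m$. The usual tail bound for Gaussian matrices gives $\mathbb P(\mathcal E^c)\le Le^{-m/2}$.

On $\mathcal E$, and within distance $R\le\sqrt m$ of the initialization, each layer is $4\sqrt2$-Lipschitz and maps zero to zero. Replacing $W_l(0)$ by $W_l(t)$ changes the output of layer $l$ by at most $\sqrt{2/m}\,R$ times the norm of its input. The first claim follows by induction on $l$.

For the second claim, let $G_l$ be the Gram matrix of $h^l(x)$ and $h^l(x')$ at initialization. Given the earlier layers, $G_l$ is an average of $m$ independent matrices with mean $\Psi(G_{l-1})$ and second moment at most $C\|G_{l-1}\|^2$. Here $\Psi$ keeps the diagonal and applies $\kappa$ to the correlation.

Suppose $G,G'$ are positive semi-definite and the diagonal of $G$ lies in $[1,2]$. Then $\|\Psi(G')-\Psi(G)\|\le C\|G'-G\|$. When $\|G'-G\|\le1/2$, this holds because $\kappa$ is Lipschitz. Otherwise it holds because $\Psi$ has linear growth. Induction gives $\mathbb E\|G_l-\Psi^l(G_0)\|^2\le C/m$, and the off-diagonal entry of $\Psi^L(G_0)$ is $K(x,x')$. ∎

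### B.2 PROOF OF LEMMA 4.4

All errors are at most one, so $\mathcal E^c$ contributes at most $Le^{-m/2}$. We work on $\mathcal E$ and set $R^2=T\log k$, noting that $1\le R\le\sqrt m$.

**Comparison of the flows.** The partial gradient of $\mathcal L$ in $B$ is continuous in $\theta$, so it is the $B$-component of every Clarke subgradient. Thus
$$\dot B=\frac1n\sum_i\big(e_{\tilde y_i}-s(Bh_t(x_i))\big)h_t(x_i)^T .$$
The softmax is $1$-Lipschitz. By (1) and Lemma 4.3, we get $\|\dot B+\nabla\bar{\mathcal L}(B)\|\le CR^2/\sqrt m$ for almost every $t\le T$. Since $\nabla\bar{\mathcal L}$ is monotone, the derivative of $\|B-\bar B\|$ obeys the same upper bound. Therefore
$$\sup_{x\in\mathcal X}\|F_T(x)-\bar F(x)\|\le CTR^2/\sqrt m\le CT^{-1/4}.$$
The map $v\mapsto(s(v)^T\lambda-y)^2$ is $2$-Lipschitz, so we may replace $F_T$ by $\bar F$ in the test error.

**Generalization.** Condition on the initial weights. We use symmetrization and the vector contraction inequality of Maurer (2016). The latter removes $2$-Lipschitz functions of a vector from a Rademacher average at the cost of a factor $2\sqrt2$, using one independent sign per coordinate. With $\epsilon_i$ uniform on $\{-1,1\}^k$, the expected supremum over $\|B\|\le R$ of test error minus train error is at most
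$$\frac{4\sqrt2\,R}{n}\,\mathbb E\Big\|\sum_i\epsilon_i\,h_0(x_i)^T\Big\|\le CR\sqrt{k/n}\le CT^{-1/4}.$$
By (4), this applies to $\bar B(T)$. Finally, Jensen's inequality bounds the expected train error of $s(\bar F)^T\lambda$ by $\mathbb E(\Lambda-g(X))^2\le\mathbb E|\Lambda-g(X)|$. ∎

## C PROOF OF THEOREM 4.2

By enlarging $C$, we may assume that $T$ is large. Let $D=\lceil32\log T\rceil$.

**The high-degree part of the target.** For even $j\ge2$, the Legendre polynomial $\mathrm{Le}_j$ satisfies
$$\int_{-1}^1|a|\,\mathrm{Le}_j(a)\,da=-\frac{2\,\mathrm{Le}_j(0)}{(j-1)(j+2)}.$$
Both $|\mathrm{Le}_j(0)|$ and $\|\mathrm{Le}_j\|_{L^2}$ are of order $j^{-1/2}$, so the orthonormal coefficients of $|a|$ are of order $j^{-2}$. Hence
$$\int_{-1}^1\big(|a|-Q(a)\big)^2da\ge cD^{-3}\qquad\text{whenever }\deg Q<D.\tag{7}$$

As $G$ is not affine, two different pieces meet along a hyperplane inside the ball. On a small cylinder around a point of this interface, $G$ is an affine function plus a nonzero multiple of the distance to the hyperplane. We apply (7) on each segment normal to the hyperplane. This shows that $G$ is at $L^2$ distance at least $cD^{-3/2}$ from the polynomials in $z$ of degree less than $D$.

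Let $\psi(z)$ be the normalized residual of the projection of $G$ onto these polynomials. In $L^2(\mu)$ we have $\|\psi\|=1$ and $\langle\psi,g\rangle\ge cD^{-3/2}$.

**The features are almost orthogonal to $\psi$.** Let $x,x'$ be independent copies of (2). Then $K(x,x')=2\sum_j\beta_j(x^Tx'/2)^j$, where
$$x^Tx'=1+z^Tz'+\sqrt{(1-\|z\|^2)(1-\|z'\|^2)}\;u^Tu' .$$
The odd moments of $u^Tu'$ vanish, so $\mathbb E_{u,u'}(x^Tx')^j$ is a polynomial of degree at most $j$ in $z$. The terms with $j<D$ thus contribute nothing to $\mathbb E[\psi(z)\psi(z')K(x,x')]$.

For the other terms, we have $|x^Tx'/2|\le7/8$ when $|u^Tu'|\le1/2$, and $|x^Tx'/2|\le1$ always. The event $|u^Tu'|>1/2$ is independent of $(z,z')$ and has probability at most $2e^{-p/8}$. Therefore
$$\mathbb E[\psi(z)\psi(z')K(x,x')]\le2(7/8)^D+4e^{-p/8}\le6T^{-4}.$$
Let $Z=\|\mathbb E_x[\psi(z)h_0(x)]\|$. Lemma 4.3 gives $\mathbb EZ^2\le6T^{-4}+C/\sqrt m\le CT^{-5/2}$. With probability at least $1-CT^{-1/2}$, both $Z\le1/T$ and $\mathcal E$ hold.

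**Conclusion.** The initial square loss is at most $1/2$, so (1) gives $\|\theta(t)-\theta(0)\|\le\sqrt T$ for $t\le T$. On the above event,
$$|\langle\psi,f^{reg}_t\rangle|\le\sqrt T\,\big(Z+C\sqrt{T/m}\big)\le CT^{-1/2}.$$
It follows that $\mathcal R(f^{reg}_t)^{1/2}\ge\langle\psi,g-f^{reg}_t\rangle\ge cD^{-3/2}-CT^{-1/2}$. ∎

## D PROOF OF PROPOSITION 2

The density of $u^Tu'$ is at least $c\sqrt p$ on $[-p^{-1/2},p^{-1/2}]$. Rescaling (7) with $D=p$, we find that $g$ is at distance at least $cp^{-2}$ from the polynomials in $u^Tu'$ of degree less than $p$. Let $\psi(u^Tu')$ be the normalized residual.

Let $(Y_{ji})_{i\le\nu_j}$ be an orthonormal basis of the spherical harmonics of degree $j$. The addition formula gives
$$\psi(u^Tu')=\sum_{j\ge p}\psi_j\,\nu_j^{-1/2}\sum_iY_{ji}(u)Y_{ji}(u'),\qquad\sum_j\psi_j^2=1 .$$
For $j\ge p$ we have $\nu_j\ge\binom{2p-2}{p-2}\ge2^{p-2}$.

A neuron $\chi(x)=(a^Tx)_+$ depends on one projection of $u$ and one projection of $u'$. It therefore expands as $\sum_{j,j'}\chi_{jj'}Z_j(u)Z'_{j'}(u')$, where $Z_j$ and $Z'_{j'}$ are zonal harmonics of unit norm. Thus
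$$|\langle\psi,\chi\rangle|\le\sum_{j\ge p}|\psi_j\chi_{jj}|\,\nu_j^{-1/2}\le2^{1-p/2}\|\chi\|\le3\cdot2^{-p/2}\|a\| .$$
Summing over the neurons gives $\mathcal R(f)^{1/2}\ge cp^{-2}-3\cdot2^{-p/4}$, which is the first claim.

For the second, (1) gives $\sum_j|b_j|\|a_j\|\le\frac12\|\theta(t)\|^2\le\|\theta(0)\|^2+t\,\mathcal L(\theta(0))$. Moreover, $\mathcal L(\theta(0))\le C(1+\|\theta(0)\|^4)$. ∎

## E PROOF OF PROPOSITION 3

### E.1 CLASSIFICATION

We may assume $k\ge8p^2+2$, since otherwise $p^2T^{-1/4}\ge1/6$ and the claim is trivial.

Let $q\ge1$ be an integer and let $q'$ be the integer nearest to $q/\sqrt2$. From $|q^2-2q'^2|\ge1$ we get $|q/\sqrt2-q'|\ge1/(4q)$, and hence $|\sin(\pi q/\sqrt2)|\ge1/(2q)$. The labels of two counts $j\ne j'$ therefore differ by
$$\Big|\sin\frac{\pi(j+j')}{\sqrt2}\,\sin\frac{\pi(j-j')}{\sqrt2}\Big|\ge\frac1{8p^2},$$
so they fall into different bins.

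Set $Q_b=2j\,j_w-j^2$ if bin $b$ contains the label of the count $j$, and $Q_b=-1$ if it contains no label. Then $|Q_b|_2\le3p^2$. At an input $x$, the correct bin has $Q_b(x)=j_w(x)^2$, which exceeds every other value by at least one. Hence $\sum_b\rho_{ib}Q_b(x_i)\ge1-s(\bar F(x_i))_{\tilde y_i}$.

By Lemma 4.5 with $D=2$, the sampled label $\Lambda$ lies in a wrong bin with probability at most $Cp^2T^{-1/4}$. In the correct bin, $|\Lambda-g_w(X)|\le1/k$. Lemma 4.4 completes the proof. ∎

**Remark:** The bound also holds under the noisy gradients used for the lower bound. Let $\bar{\mathcal L}$ now be the population cross entropy, which is $C$-smooth on $\mathcal E$. Train the output layer for $\lceil T/\eta\rceil$ steps of size $\eta\le1/C$, with noise level $\tau^2\le1/(Tkm)$. On $\mathcal E$, the descent lemma shows that a uniformly chosen iterate satisfies
$$\mathbb E\|\nabla\bar{\mathcal L}\|^2\le\frac{2\log k}{T}+\tau^2km\le\frac{2\log k+1}{T}.$$
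This replaces (4) in Lemma 4.5, with $\mu$ in place of the train set. Jensen's inequality then replaces Lemma 4.4.

### E.2 REGRESSION

With $\mathrm i$ the imaginary unit, we have
$$e^{\mathrm i\sqrt2\pi j_w(x)}=\prod_{l=1}^p\Big(\frac{e^{\mathrm i\sqrt2\pi}+1}{2}+w_lu_l\,\frac{e^{\mathrm i\sqrt2\pi}-1}{2}\Big).$$
The two coefficients have moduli $|\cos(\pi/\sqrt2)|$ and $|\sin(\pi/\sqrt2)|$, both below $0.8$. Thus $g_w-\frac12=\sum_{S\subseteq[p]}c_S\prod_{l\in S}w_lu_l$ with $|c_S|\le0.8^p/2$. By Parseval's identity, every function $\chi$ satisfies
$$\mathbb E_w\big\langle\chi,\,g_w-\tfrac12\big\rangle^2\le\tfrac14\,0.64^{\,p}\,\|\chi\|^2 .\tag{8}$$
Moreover, $\|g_w-\frac12\|^2\ge\frac18\big(1-|\cos\sqrt2\pi|^p\big)\ge0.09$.

Consider a reference run in which all labels equal $1/2$. It is independent of $w$. At any parameter, its gradient differs from the true one by $\mathbb E_x[(g_w-\frac12)\nabla_\theta f_\theta]$. By the chain rule and (8), the relative entropy of the reference run with respect to the true run, averaged over $w$, is at most $I\,\Gamma^2\,0.64^p/(8\tau^2)$. Pinsker's inequality bounds their average total variation distance by $\Gamma\sqrt I\,0.8^p/(4\tau)$.

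Let $f$ be the output of the reference run, and let $\chi$ be a unit vector of which $f-\frac12$ is a multiple. Then $\mathcal R(f)\ge0.09-\langle\chi,g_w-\frac12\rangle^2$. By (8) and Markov's inequality, $\mathcal R(f)\le1/20$ has probability at most $7\cdot0.64^p$. Adding the total variation distance gives the claim. ∎
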